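# On the robustness of flowing-first and jumping-first implementations of strongly robust hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Baños, Davó and Cánovas [1, Prop. 4.2] concerns hybrid systems with closed flow and jump sets, continuous maps, and a unique flow from every point of the flow set. It asserts that strong robustness of such a system makes its flowing-first and jumping-first implementations robust. The flowing-first assertion is proved here under exactly these hypotheses, by a short argument based on a step in the measurement noise. The jumping-first assertion is false, as a planar example shows. It is then proved under an added hypothesis, which holds when the interiors of the flow and jump sets are disjoint, or when strong robustness also holds at the points where the jumps land.

*Notation*: $\mathbb B$ is the closed Euclidean unit ball, and $\overline S$ and $\operatorname{int}S$ are the closure and interior of $S$. The $j$-th iterate of $g$ is $g^j$. *Level* $j$ of a hybrid arc is its part with jump counter $j$.

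## 1. Introduction

The setting is the hybrid inclusions framework of [2], whose solution concept is recalled in Appendix A. A hybrid system $\mathcal H=(C,f,D,g)$ on $\mathbb R^n$ is written

$$
\dot x=f(x),\quad x\in C,\qquad\qquad x^+=g(x),\quad x\in D .
$$

Under mild regularity, every slightly perturbed solution is close to a nominal one [3]. This property is called *robustness*. The reverse approximation, of each nominal solution by perturbed ones, is studied in [4, 5]. A system with both properties is called *strongly robust* in [1].

A controller has to decide what to do where both flowing and jumping are allowed. Always flowing gives an implementation $\mathcal H^C$, and always jumping gives $\mathcal H^D$. Proposition 4.2 of [1] states that both are robust when $\mathcal H$ is strongly robust and satisfies conditions (A1)–(A3) below.

The argument in [1], the only one known to us, treats $\mathcal H^C$. It argues by contradiction, with vanishing tolerances, that an approximating perturbed solution obeys the flowing-first rule. It then appeals to an equivalence between the two robustness notions for implementations. The case of $\mathcal H^D$ is left to analogy.

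That analogy fails, so **the proposition cannot be proved in full as printed**. What is proved here is the following.

- The assertion about $\mathcal H^C$ holds under the original hypotheses (Proposition 4.2). One step signal gives a uniform margin between the nominal flow and the complement of $C$, and this margin forbids jumps. No compactness argument, comparison of jump points or equivalence of robustness notions is needed.
- The assertion about $\mathcal H^D$ is false (Section 3.2). If flow may be blocked on the boundary of $C$, as in the examples of [1], the assertion about $\mathcal H^C$ fails too (Section 3.3).
- Both assertions hold, even with blocked flow, if the approximation property is also assumed after jumps from $\overline{\operatorname{int}C\cap\operatorname{int}D}$ (Proposition 4.4). For $\mathcal H^C$ this presupposes that it is an implementation.

Two devices have precedents. A step in the noise is used to obstruct flow in [6, Example 3.2 and Remark 4.1]. Hiding a set from a solution by small noise, as in Lemma 4.3, is the idea behind the generalized solutions of [7], which goes back to Hermes and Hájek.

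Section 2 fixes the definitions, Section 3 contains the counterexamples, and Section 4 contains the positive results. Section 4 does not depend on the examples.

## 2. Preliminaries and background

A *flow line* is a solution of $\dot z=f(z)$ with values in $C$, defined on a nondegenerate interval starting at $0$. The standing hypotheses of [1, Prop. 4.2], taken from [1, Cor. 3.2], are:

- **(A1)** $C$ and $D$ are closed, and $f,g:\mathbb R^n\to\mathbb R^n$ are continuous.
- **(A2)** Two flow lines from the same point agree wherever both are defined.
- **(A3)** A flow line starts from every point of $C$.

A *$\delta$-perturbation* is a triple $e=(e_1,e_2,e_3)$ of measurable maps $\mathbb R_{\ge0}\times\mathbb N\to\delta\mathbb B$. It is written $\delta\mathbf n$ in [1]. Signals given on a smaller domain are extended by zero. In terms of the *measured state* $\hat y=y+e_1$, the perturbed system is

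$$
\mathcal H_e:\qquad \dot y=f(\hat y)+e_2,\quad \hat y\in C,\qquad\qquad y^+=g(\hat y)+e_3,\quad \hat y\in D .
$$

**Definition 2.1** ([1, Defs. 2.1 and 4.1]). *Let $\mathcal H$ be forward complete from a compact set $K$. It is* robust *for $K$ if (R) holds, and* strongly robust *for $K$ if (R) and (S) hold.*

**(R)** *For each $(T,J,\varepsilon)$ there is $\delta>0$ such that, for every $\delta$-perturbation $e$, every maximal solution to $\mathcal H_e$ from $K+\delta\mathbb B$ is $(T,J,\varepsilon)$-close to a solution to $\mathcal H$ from $K$.*

**(S)** *For each $(T,J,\varepsilon)$ there is $\delta>0$ such that, for every $\delta$-perturbation $e$, every $\xi\in K$ and every $\xi'\in\xi+\delta\mathbb B$, every maximal solution to $\mathcal H$ from $\xi$ is $(T,J,\varepsilon)$-close to a solution to $\mathcal H_e$ from $\xi'$.*

Such a $\delta$ is called a *bound* for $(T,J,\varepsilon)$. As in [1], the solution whose existence is asserted need not be maximal.

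## 3. Implementations of strongly robust systems

### 3.1. The two implementations

Let $C^*$ be the set of $x\in C$ at which $f(x)$ belongs to the tangent cone to $C$. The flowing-first and jumping-first systems of [1] are

$$
\mathcal H^C=(C,f,D\setminus C^*,g),\qquad \mathcal H^D=(C\setminus D,f,D,g).
$$

Let $V$ be the set of starting points of flow lines. Peano's theorem gives $\operatorname{int}C\subset V$, and differentiating a flow line at $0$ gives $V\subset C^*$. Under (A3), $V=C^*=C$, so $\mathcal H^C$ jumps only from outside $C$.

### 3.2. A jumping-first counterexample

On $\mathbb R^2$, let $Q=\{x_1\ge0,\ x_2\ge0\}$ and

$$
f(x)=(1,0),\qquad g(x)=(-1,x_1),\qquad C=\mathbb R^2,\qquad D=Q .
$$

Take $K=\{\xi\}$ with $\xi=(-1,1)$. Conditions (A1)–(A3) hold.

*Perturbation-free solutions.* A *schedule* is a sequence $d=(d_0,d_1,\dots)$ of flow durations, either infinite or ending with the entry $\infty$. Put $t_j=d_0+\dots+d_{j-1}$, $h_0=1$ and $h_{j+1}=d_j-1$. Running $f$ and $g$ from $\xi$ on this schedule gives

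$$
\phi_d(t_j+u,j)=(u-1,h_j),\qquad 0\le u\le d_j .
$$

The maximal solutions to $\mathcal H$ from $\xi$ are the arcs $\phi_d$ with all $d_j\ge1$. They are complete.

*Perturbed solutions.* Fix $(T,J,\varepsilon)$ and put $L=T+1$. Choose $\eta\in(0,1/4]$ with $(J+3)\eta<\min\{\varepsilon,1\}$, and let $\delta=\eta/(3L+5)$.

Suppose that $y$ starts in $\xi+\delta\mathbb B$ and follows the $\delta$-perturbed flow and jump equations on a schedule $d$ up to time $L$. The error in its first coordinate is reset to at most $\delta$ by each jump, so it never exceeds $(L+1)\delta$. The error in its second coordinate is then at most $(L+1)\delta+2\delta+L\delta$. Hence

$$
|y-\phi_d|\le\eta\quad\text{and}\quad|\hat y-\phi_d|\le\eta\qquad\text{for }t\le L. \tag{1}
$$

Let $d'$ be obtained by changing each finite entry of $d$ by at most $\eta$. On level $j$, match the elapsed time $u$ of $\phi_d$ with the elapsed time $\min\{u,d'_j\}$ of $\phi_{d'}$, and conversely. Matched times differ by at most $(j+1)\eta$, and matched states by at most $2\eta$. Together with (1), this shows that

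$$
y\text{ and }\phi_{d'}\text{ are }(T,J,\varepsilon)\text{-close}. \tag{2}
$$

*Robustness analysis.* To check (S), take a nominal schedule and run the perturbed equations up to time $L$ with every duration increased by $\eta$. The unperturbed arc with these longer durations has both coordinates at least $\eta$ just before each jump. By (1), $\hat y\in Q$ at each jump. So $y$ solves $\mathcal H_e$, and (2) applies.

To check (R), let $y$ be a maximal perturbed solution. By (1), every level that it completes by time $L$ has duration $d_j\ge1-\eta$. Flow is always possible, so $y$ reaches time $L$. Apply (2) with $d_j'=\max\{d_j,1\}$, giving the last level duration $\infty$. Thus $\mathcal H$ is strongly robust for $K$.

The maximal solution to $\mathcal H^D$ from $\xi$ has schedule $(1,1,1,\dots)$, so its level 1 occupies the times $[1,2]$. Now take $e_1\equiv(0,-\gamma)$ and $e_2=e_3=0$, with any $\gamma\in(0,1)$. The perturbed solution jumps to $(-1,0)$ at $t=1$. From then on its measured height is $-\gamma$, so it never jumps again. Its hybrid time $(3,1)$ is at distance at least $1$ from the nominal level 1. It is therefore $(3,1,1)$-close to no solution to $\mathcal H^D$ from $K$. This proves:

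**Proposition 3.1.** *There are a system $\mathcal H$ satisfying (A1)–(A3) and a compact set $K$ such that $\mathcal H$ is strongly robust for $K$ and $\mathcal H^D$ is not robust for $K$.*

Property (S) lets the perturbed solution delay a jump in order to secure the next one. The jumping-first rule removes that freedom.

The example can also be put in the plant–controller form of [1]. Regard $(x_1,x_2)$ as the controller state, add a plant $\dot x_p=u$ with $u=0$ and $x_p(0)=0$, and let $D=\{x_1\ge0,\ x_2+x_p\ge0\}$. At most $2L$ jumps occur by time $L$, so $|x_p|\le(5L+1)\delta$ under $\delta$-perturbations, and only the constant in the choice of $\delta$ changes. The failure is then caused by a constant error $-\gamma$ in measuring $x_p$.

### 3.3. A flowing-first counterexample without (A3)

Keep $f$, $g$ and $K$, and take

$$
C=\mathbb R^2\setminus\operatorname{int}Q,\qquad D=[-\tfrac12,0]\times\mathbb R .
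$$

Conditions (A1) and (A2) hold, and $C^*=V=C\setminus(\{0\}\times(0,\infty))$.

*Perturbation-free solutions.* The maximal solutions from $\xi$ are the complete arcs $\phi_d$ with $d_0\in[\frac12,1]$ and $d_j\in[\frac12,1]\cup\{\infty\}$ for $j\ge1$.

*Robustness analysis.* Every system that satisfies (A1) and is forward complete from a compact set has property (R) for that set [3, Thm. 5.4 and Cor. 5.5]. This result is used nowhere else in the paper.

For (S), move each finite $d_j$ to the nearest point of $[\frac12+\eta,1-\eta]$. By (1), $\hat y\in D$ at the jumps, $\hat y_1\le0$ on level 0, and $\hat y_2\le0$ on later levels. So $y$ solves $\mathcal H_e$, and (2) applies.

However, the maximal solution to $\mathcal H^C$ from $\xi$ has schedule $(1,\infty)$, whereas for $e_1\equiv(0,\gamma)$ and $e_2=e_3=0$, with any $\gamma>0$, a second jump occurs at $t=2$. Hence $\mathcal H^C$ is not robust for $K$.

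## 4. Robustness inherited from strong robustness

Assume (A1) and (A2), and let $\mathcal H$ be forward complete from $\xi\in C\cup D$. Let $k=k(\xi)$ be the least $j$ with $g^j(\xi)\in V$, or $\infty$ if there is none. No flow is possible below level $k$, so forward completeness gives $g^j(\xi)\in D\setminus V$ for $j<k$.

If $k<\infty$, let $z_\xi$ be the maximal flow line from $g^k(\xi)$. By forward completeness, its domain is either $[0,b]$ with $z_\xi(b)\in D\setminus V$, or $[0,\infty)$, in which case we put $b=\infty$.

Let $x_\xi$ be the solution made of these $k$ jumps at time $0$, followed by $z_\xi$ if $k<\infty$. By (A2):

**(F)** *On the levels $j\le k$, every solution to $\mathcal H$ from $\xi$ is a restriction of $x_\xi$.*

### 4.1. The flowing-first implementation

**Lemma 4.1.** *Assume (A1) and (A2), let $\mathcal H$ be forward complete from $K$, and let $r$ be a bound in (S) for $(T,J,\varepsilon)$, with $T>\varepsilon$. If $\xi\in K\cap(C\cup D)$, $k(\xi)\le J$ and $z_\xi$ is defined on $[0,T]$, then*

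$$
z_\xi(\tau)+r\mathbb B\subset C\qquad\text{for }0\le\tau\le T-\varepsilon .
$$

**Proof.** Since $C$ is closed, it suffices to treat $\tau>0$. Given $v\in r\mathbb B$, set $e_1=0$ for $t\le\tau$, $e_1=v$ for $t>\tau$, and $e_2=e_3=0$.

Apply (S) to a maximal extension of $x_\xi$. It gives a solution $y$ to $\mathcal H_e$ from $\xi$ that is on level $k$ at some time $s>T-\varepsilon\ge\tau$. No perturbation acts up to time $\tau$, so $y(\tau,k)=z_\xi(\tau)$ by (F). For $\tau<t<s$, the flow condition reads $y(t,k)+v\in C$. Letting $t\downarrow\tau$ gives $z_\xi(\tau)+v\in C$. $\square$

**Proposition 4.2.** *If $\mathcal H$ satisfies (A1)–(A3) and is strongly robust for a compact set $K$, then $\mathcal H^C$ is robust for $K$.*

**Proof.** Here $V=C$, so every $z_\xi$ is defined on $[0,\infty)$. Thus $x_\xi$ is complete and is the only maximal solution to $\mathcal H^C$ from $\xi$. In particular, $\mathcal H^C$ is forward complete from $K$.

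Fix $(T,J,\varepsilon)$, and let $r$ be a bound in (S) for $(T+2,J,1)$. We may assume $\varepsilon\le\min\{1,r/2\}$. Let $\delta\le r/2$ be a bound in (R), for $\mathcal H$ and $(T,J,\varepsilon)$. We show that this $\delta$ also works for $\mathcal H^C$.

Let $e$ be a $\delta$-perturbation and $y$ a maximal solution to $\mathcal H^C_e$ from $K+\delta\mathbb B$. Extend $y$ to a maximal solution $y'$ to $\mathcal H_e$. The two systems have the same flow rule, so the extension can only add new levels. By (R), $y'$ is $(T,J,\varepsilon)$-close to a solution $x$ to $\mathcal H$ from some $\xi\in K$. Put $k=k(\xi)$.

If $k\le J$, $t\le T$ and $(t,k)\in\operatorname{dom}y$, then closeness and (F) give $s\le T+1$ with

$$
|\hat y(t,k)-z_\xi(s)|<\varepsilon+\delta\le r .
$$

By Lemma 4.1, $\hat y(t,k)\in C$, so $y$ cannot jump at $(t,k)$. Hence all points of $y$ with $t\le T$ and $j\le J$ lie on levels $j\le k$.

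Keep only those levels $j\le k$ of $x$ that $y$ also has. By (F), the result solves $\mathcal H^C$. Closeness compares only points on the same level, so the result is $(T,J,\varepsilon)$-close to $y$. $\square$

### 4.2. A corrected statement for both implementations

From now on (A3) is not assumed. Call $q\in C\cup D$ a *tracking point* if $\mathcal H$ is forward complete from $q$ and (S) holds for $\{q\}$. If $\mathcal H$ is strongly robust for a set, all points of that set in $C\cup D$ are tracking points. Put

$$
O=\operatorname{int}C\cap\operatorname{int}D .
$$

**Lemma 4.3.** *Assume (A1) and (A2). Let $q$ be a tracking point with $k=k(q)<\infty$, and let $z=z_q$.*

1. *$z(t)\in\operatorname{int}C$ for all $t<b$.*
2. *If $z(\tau)\in D$, then $z(t)\in O$ for some $t$ in every neighborhood of $\tau$.*

**Proof.** For part 1, apply Lemma 4.1 with $K=\{q\}$, $J=k$, $t<T<b$ and $0<\varepsilon<T-t$.

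For part 2, suppose that $z$ avoids $O$ on $I=[\tau-\varepsilon,\tau+\varepsilon]\cap\operatorname{dom}z$ for some $\varepsilon>0$. By part 1, and by continuity at $b$, the compact set $z(I)$ lies in the closure of the open set $U=(\operatorname{int}C)\setminus D$.

Let $x$ be a maximal solution from $q$ that jumps at $(\tau,k)$, and let $\delta$ be a bound in (S) for $(\tau,k+1,\varepsilon)$. Comparing levels $k+1$ shows that any arc $(\tau,k+1,\varepsilon)$-close to $x$ leaves level $k$ at a time $\sigma$ with $|\sigma-\tau|<\varepsilon$. We construct a $\delta$-perturbation that makes this impossible.

Choose $\rho\in(0,\delta]$ such that $|f(p)-f(z(t))|\le\delta$ whenever $t\in I$ and $|p-z(t)|\le\rho$. Cover $z(I)$ by finitely many balls of radius $\rho/3$ with centers $p_i\in U$. Choose $h>0$ so small that, during a time $h$, the flow line from each $p_i$ exists and stays in $U\cap(p_i+\frac\rho3\mathbb B)$, and $z|_I$ moves by at most $\rho/3$.

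Partition $I$ into finitely many intervals of length at most $h$, each containing its left endpoint. On the piece starting at $a$, let $w$ be the flow line started at time $a$ from a center within $\rho/3$ of $z(a)$. Then $w$ takes values in $U$, and $|w-z|\le\rho$. Set

$$
e_1=w-z,\qquad e_2=f(z)-f(w)\qquad\text{on }I\times\{k\},
$$

with all other values of $e$ equal to zero. This is a $\delta$-perturbation.

Let $y$ solve $\mathcal H_e$ from $q$. By (F), it follows $z$ on level $k$ up to the start of $I$, if it stays on that level so long. On each piece $\dot e_1=-e_2$, so $\hat y$ satisfies $\frac{d}{dt}\hat y=f(\hat y)$ in $C$. Applying (A2) piece by piece gives $\hat y=w$ and $y=z$ on $I$, for as long as $y$ is on level $k$.

Since $w$ avoids $D$, the solution $y$ cannot leave level $k$ at a time in $I$. If $b\in I$, it cannot flow past $b$ either, because no perturbation acts afterwards and $z(b)\notin V$. So the time $\sigma$ does not exist, contradicting (S). $\square$

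For $\mathcal H^C$ we assume $C^*\cap D\subset V$. This follows from (A3), and it is necessary for $\mathcal H^C$ to be an implementation in the sense of [1]: at a point of $(C^*\cap D)\setminus V$, the system $\mathcal H^C$ stops although $\mathcal H$ can continue.

**Proposition 4.4.** *Assume (A1) and (A2), and let $\mathcal H$ be strongly robust for a compact set $K$. Let $\mathcal H^I$ be $\mathcal H^D$, or let it be $\mathcal H^C$ with $C^*\cap D\subset V$. Suppose that $g(p)$ is a tracking point whenever a solution to $\mathcal H^I$ from $K$ jumps at a point $p\in\overline O$. Then $\mathcal H^I$ is robust for $K$.*

**Proof.** Define

$$
\mathcal G=(C\setminus\operatorname{int}D,f,D,g)\ \text{ if }\mathcal H^I=\mathcal H^D,\qquad
\mathcal G=(C,f,D\setminus\operatorname{int}C,g)\ \text{ if }\mathcal H^I=\mathcal H^C .
$$

This system satisfies (A1), and every solution to $\mathcal H^I_e$ solves $\mathcal G_e$. By Lemma B.1, it suffices to find, from each point of $K\cap(C\cup D)$, a complete solution to $\mathcal H^I$ of which every solution to $\mathcal G$ from that point is a restriction.

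Start at such a point $q$, which is a tracking point. The first $k(q)$ jumps are forced and are allowed in both systems. If $k(q)=\infty$, we are done. Otherwise both systems continue along $z=z_q$.

- For $\mathcal H^D$, let $\tau$ be the first time at which $z$ meets $D$, or $\infty$ if there is none. The system $\mathcal G$ cannot jump before $\tau$. By Lemma 4.3(2), it cannot flow beyond $\tau$.
- For $\mathcal H^C$, let $\tau=b$. The system $\mathcal G$ cannot flow beyond $\tau$. By Lemma 4.3(1), it cannot jump before $\tau$.

In either case $\mathcal H^I$ flows until $\tau$, and jumps there if $\tau<\infty$. Then $z(\tau)\in\overline O$ by Lemma 4.3(2), so $g(z(\tau))$ is a tracking point and the argument repeats. The resulting solution flows forever or jumps infinitely often, so it is complete. $\square$

**Corollary 4.5.** *Assume (A1) and (A2), and let $\mathcal H$ be strongly robust for a compact set $K$. If $O=\varnothing$, or more generally $g(\overline O)\subset K$, then $\mathcal H^D$ is robust for $K$. So is $\mathcal H^C$, provided that $C^*\cap D\subset V$.*

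**Proof.** The landing points in Proposition 4.4 lie in $K$, and in $C\cup D$ by forward completeness. They are therefore tracking points. $\square$

In both examples of Section 3, the added hypothesis fails at the single landing point $(-1,0)$.

Lemma 4.3 also shows how demanding (S) is. If $O=\varnothing$, no solution from a tracking point can jump after it has flowed. Under (A1) and (A2), strong robustness of such behavior thus requires overlapping flow and jump sets. This agrees with the role of overlap in the existence results of [6].

## 5. Conclusions

Under (A1)–(A3), the flowing-first implementation of a strongly robust system is robust, because a step in the measurement noise forces a uniform margin inside the flow set. The jumping-first implementation need not be robust, since strong robustness may depend on delaying jumps. Its robustness is recovered by assuming (S) again after each jump from the closure of the overlap.

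## Appendix A. Solutions and closeness

The conventions are those of [1]. A *hybrid arc* $y$ is defined on a finite or infinite union of sets $I_j\times\{j\}$, where $I_j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. A last interval may be open on the right or unbounded. Each $y(\cdot,j)$ is locally absolutely continuous.

The arc *solves* $\mathcal H_e$ if $\hat y(0,0)\in C\cup D$ and the following hold.

- On each level, $\hat y\in C$ for all $t\in[t_j,t_{j+1})$, and $\dot y=f(\hat y)+e_2$ almost everywhere.
- At each jump, $\hat y(t,j)\in D$ and $y(t,j+1)=g(\hat y(t,j))+e_3(t,j)$.

Solutions to $\mathcal H$ correspond to $e=0$. A solution is *maximal* if it has no proper extension, and *complete* if its domain is unbounded. Every solution has a maximal extension. A system is *forward complete* from $K$ if all its maximal solutions from $K$ are complete.

Two arcs are *$(T,J,\varepsilon)$-close* if, for each hybrid time $(t,j)$ of either arc with $t\le T$ and $j\le J$, the other arc has a hybrid time $(s,j)$ such that both $|t-s|$ and the distance between the two states are less than $\varepsilon$.

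## Appendix B. Systems with unique solutions

The following is a special case of the compactness argument of Goebel and Teel [3]. It is used only in Proposition 4.4.

**Lemma B.1.** *Let $\mathcal G=(A,f,B,g)$ satisfy (A1), and let $K$ be compact. Suppose that, for each $\xi\in K\cap(A\cup B)$, all solutions from $\xi$ are restrictions of one complete solution $\psi_\xi$. Then for each $(T,J,\varepsilon)$ there is $\delta>0$ such that every $\delta$-perturbed solution from $K+\delta\mathbb B$, maximal or not, is $(T,J,\varepsilon)$-close to a restriction of some $\psi_\xi$.*

**Proof.** Otherwise there are counterexamples $y_m$ with $\delta_m\to0$ and $y_m(0,0)\to\xi\in K\cap(A\cup B)$. Since $\psi_\xi$ is complete, its norm has a maximum on the window $t\le T$, $j\le J$. Let $R$ exceed this maximum.

Restrict $y_m$ to the window, and stop it as soon as its norm is at least $R$. The resulting arcs are uniformly bounded and uniformly Lipschitz on each level, so a missing last endpoint can be added by continuity. By the Arzelà–Ascoli theorem, along a subsequence they have the same number of levels, the endpoints of the levels converge, and the levels, extended by constants to $[0,T]$, converge uniformly.

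Pass to the limit in the integral form of the flow equation and in the jump equation. Since $A$ and $B$ are closed, the limit arc solves $\mathcal G$ from $\xi$. It is therefore a restriction of $\psi_\xi$, and its maximal norm is less than $R$. So for large $m$ no stopping occurred, and $y_m$ is $(T,J,\varepsilon)$-close to the limit arc. This is a contradiction. $\square$
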